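\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Global convergence rates for the glasso algorithm and Gaussian iterative proportional scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian graphical models are routinely fitted by block coordinate methods, notably the glasso algorithm and iterative proportional scaling. These methods are known to converge, but an explicit global rate has been lacking, because the log determinant is not smooth and the iterates can be nearly singular. We prove such rates, with constants that depend on the conditioning of the solution and not on that of the iterates. First, with rows chosen at random, glasso reduces an objective gap $\Delta_0$ to $\epsilon$ in $O(\kappa(\Delta_0+\log(1/\epsilon)))$ expected sweeps, where $\kappa$ is at most the condition number of the solution. The known rates for proximal gradient methods involve the square of that condition number. An example shows that our bound cannot be improved by any order of updates. Second, the usual cyclic algorithm needs a number of sweeps that is polynomial in the dimension $p$, the inverse penalty and $\log(1/\epsilon)$. Third, similar bounds hold for dp-glasso and for iterative proportional scaling. Fourth, the cyclic algorithm has no dimension-free global rate. There are covariance selection problems, with well-conditioned data and solution, on which it needs $\Omega(\sqrt p/\log p)$ sweeps from its default starting point.
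\end{abstract}

\section{Introduction}

This paper bounds the number of iterations needed by the classical coordinate algorithms for Gaussian graphical models. Given a $p\times p$ sample covariance matrix $S$ and symmetric penalties $\lambda_{ij}\ge0$, the graphical lasso estimates the precision matrix by solving
\begin{equation}\label{primal}
\underset{X\succ0}{\text{minimize}}\quad -\log\det X+\la S,X\ra+\sum_{i,j}\lambda_{ij}|X_{ij}|.
\end{equation}
The inverse of the minimizer solves
\begin{equation}\label{dual}
\underset{Y\succ0}{\text{maximize}}\quad \log\det Y\qquad\text{subject to}\quad Y_{ij}\in I_{ij}\ \text{ for all } i,j,
\end{equation}
with $I_{ii}=\{S_{ii}+\lambda_{ii}\}$ and $I_{ij}=[S_{ij}-\lambda_{ij},S_{ij}+\lambda_{ij}]$ for $i\ne j$. As in \cite{DR,LZ}, we allow arbitrary closed intervals $I_{ij}=I_{ji}$ off the diagonal. The choice $I_{ij}=\{S_{ij}\}$ on the vertices and edges of a graph, and $I_{ij}=\mathbb R$ elsewhere, gives maximum likelihood estimation on that graph, known as covariance selection \cite{Dempster}. The choice $I_{ij}=[S_{ij},\infty)$ gives estimation under total positivity \cite{SH}.

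The glasso algorithm \cite{BEA,FHT} solves (\ref{dual}) by maximizing over one row and column at a time. Guillot et al.\ \cite[Section 2.1]{GISTA} pointed out that its global rate of convergence is unknown. The difficulty is that the curvature of $\log\det$ at $Y$ is $\lambda_{\min}(Y)^{-2}$, and monotonicity of the objective only shows that $\lambda_{\min}(Y)$ is at least exponentially small in $p$. We show that the iterates can indeed be this badly behaved: one sweep can take a well-conditioned matrix to one with $\lambda_{\min}(Y)\le e^{-c\sqrt p}$. A bound on the curvature along the trajectory therefore cannot give a polynomial rate.

Our analysis does not keep the iterates away from the boundary of the cone. It rests on the observation that a nearly singular iterate has a proportionally large directional derivative towards the solution, and that the two effects cancel. Let $\Delta_0$ be the initial objective gap and $\chi$ the condition number of the solution. In terms of two further constants of the solution, $\kappa\le\chi$ and $\ell\le1+(\text{maximum degree})$, accuracy $\epsilon$ is reached after
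\[
O\big(\kappa\,(\Delta_0+\log\tfrac1\epsilon)\big)
\qquad\text{and}\qquad
O\big(p\chi(\Delta_0+p)+\kappa\ell^2\log\tfrac1\epsilon\big)
\]
sweeps in random and in cyclic order, respectively. The first bound is optimal up to an absolute constant. Some polynomial dependence on $p$ in the second is unavoidable.

The rest of this section reviews earlier work. Section 2 describes the algorithm and defines the constants, and Section 3 states the rates for glasso. Section 4 treats methods that update the precision matrix. Section 5 gives the lower bounds. All proofs are in the appendix.

\subsection{Prior Work}

\subsection*{Coordinate Methods for Graphical Models}
Speed and Kiiveri \cite{SK} proved that Gaussian iterative proportional scaling converges. Row-wise ascent on (\ref{dual}) was proposed by Banerjee et al.\ \cite{BEA}, who proved convergence and appealed to \cite{LT} for a local linear rate with an unspecified constant. Friedman et al.\ \cite{FHT} solved each row problem as a lasso by coordinate descent, which gave the glasso algorithm. Mazumder and Hastie \cite{MH} introduced the primal variants p-glasso and dp-glasso. H{\o}jsgaard and Lauritzen \cite{HL} revisit both the scaling and the row-wise algorithm for covariance selection, and Lauga \cite{Lauga} studies block methods for nonconvex versions of (\ref{primal}). To our knowledge, no polynomial iteration bound has been proved for glasso, for its primal variants, or for Gaussian iterative proportional scaling on general graphs.

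\subsection*{General Block Methods and Proximal Methods}
Complexity bounds for block coordinate descent, such as \cite{Nesterov,Hong}, assume a Lipschitz gradient and disjoint blocks. Neither assumption holds here. Global linear rates are known for the proximal gradient method on the primal \cite{GISTA} and on the dual \cite{DR}. These proofs confine the spectra of the iterates to a fixed interval. Lemma \ref{spec}(c) below is a form, relative to the solution, of the level set bounds in \cite{QUIC,DR}. Iteration counts with an additive term $\Delta_0$ are familiar from Newton methods for self-concordant functions \cite{TKC}, which use the full Hessian at each step. From the theory of linear systems we borrow two ideas: splitting the error stably among overlapping blocks \cite{Xu}, and controlling a cyclic sweep by triangular truncation \cite{Oswald}.

\section{The glasso algorithm}

\subsection{Problem formulation and notation}
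Throughout, each $I_{ii}$ is a single point, and a positive definite feasible starting point is given. For a uniform penalty $\lambda>0$ the default is $S+\lambda I$, and for covariance selection with $S\succ0$ it is $S$. Problem (\ref{dual}) then has a unique solution $Y_*$. Its inverse $X_*$ satisfies
\begin{equation}\label{opt}
\la X_*,Y-Y_*\ra\le0\qquad\text{whenever } Y_{ij}\in I_{ij}\text{ for all } i,j.
\end{equation}
We write $X=Y^{-1}$, with matching subscripts and primes, and call
\[
\Delta(Y)=\log\det Y_*-\log\det Y
\]
the gap. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|z\|_Y^2=z^TYz$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Let $Y_{-i}$ be $Y$ without row and column $i$, and let $y$ be the off-diagonal part of column $i$. Since $\det Y=\det Y_{-i}\cdot(Y_{ii}-y^TY_{-i}^{-1}y)$, maximizing over $y$ is a quadratic program on a box. For problem (\ref{primal}), its dual is the lasso solved in \cite{FHT}.

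\begin{algorithm}
\caption{glasso}\label{alg}
\begin{tabbing}
\enspace input: intervals $I_{ij}$ and a feasible $Y\succ0$.\\
\enspace repeat:\\
\qquad choose $i$, either uniformly at random or in the cyclic order $1,\dots,p$;\\
\qquad compute $y'=\operatorname{argmin}\{y^TY_{-i}^{-1}y:\ y_j\in I_{ij}\text{ for } j\ne i\}$;\\
\qquad write $y'$ into the off-diagonal part of row and column $i$ of $Y$.
\end{tabbing}
\end{algorithm}

The \emph{gain} of an update is the decrease in the gap. A \emph{sweep} is $p$ updates. We let $T_\epsilon$ be the number of updates needed to reach $\Delta\le\epsilon$, divided by $p$, and we always take $0<\epsilon\le1$.

Let $D=\diag(X_*)$ and $R=D^{-1/2}X_*D^{-1/2}$. Up to sign, the off-diagonal entries of $R$ are the fitted partial correlations. For a square matrix $H$, let $H^\uparrow$ be its strictly upper triangular part and $H^\downarrow=H-H^\uparrow$. Define
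\begin{equation}\label{constants}
\kappa=\frac1{\lambda_{\min}(R)},\qquad \ell=\|R^\downarrow\|,\qquad \chi=\|X_*\|\,\|Y_*\|.
\end{equation}
Then $1\le\kappa\le\chi$ and $\|R\|\le\chi$. If the graph of $X_*$ has maximum degree $d$, then $1\le\ell\le d+1$ by the Schur test. Splitting $R^\downarrow$ dyadically also gives $\ell\le1+\chi\lceil\log_2p\rceil$.

\section{Convergence analysis}

We first compare an arbitrary iterate with the solution. Next we bound the total gain available from the $p$ rows, which settles the random order. Finally we follow the inverse through a sweep, which handles the cyclic order. The proofs are in Appendix A.

The central quantity is the derivative of the objective in the direction of the solution,
\[
A(Y)=\la X,Y_*-Y\ra .
\]

\begin{lemma}\label{spec}
Let $Y\succ0$ be feasible, let $W=Y_*-Y$, and let $\mu_1,\dots,\mu_p$ be the eigenvalues of $XY_*$. Write $A=A(Y)$ and $\Delta=\Delta(Y)$.
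\begin{itemize}
\item[(a)] $\Delta\le A$ and $\sum_k(\mu_k-1)^2/\mu_k\le A$. In particular $X\preceq(A+2)X_*$.
\item[(b)] $\tr(DWXW)\le\kappa A$.
\item[(c)] If $\Delta\le1$, then every $\mu_k$ lies in $[1/8,8]$, and $\sum_k(\mu_k-1)^2\le C\Delta$.
\end{itemize}
\end{lemma}

By part (c), a gap of $\epsilon$ gives $\|Y_*^{1/2}(X-X_*)Y_*^{1/2}\|_F\le C\sqrt\epsilon$. Far from the solution, $A$ can be exponentially larger than $\Delta$. In that case part (a) bounds the loss of conditioning by the same factor $A$, and this factor cancels in the next lemma.

\begin{lemma}\label{gain}
Let $Y\succ0$ be feasible with gap $\Delta$, and let $g_i$ be the gain from updating row $i$ of $Y$. Then
\[
\sum_{i=1}^pg_i\ \ge\ \frac{2}{3\kappa}\cdot\frac{\Delta}{\Delta+2}.
\]
\end{lemma}

To state the resulting rate, put
\[
\Psi=\Delta_0+2\log(1+\Delta_0/\epsilon)\ \le\ 3\Delta_0+2\log(1/\epsilon).
\]

\begin{theorem}\label{random}
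From any feasible positive definite starting point, Algorithm \ref{alg} in random order satisfies $\mathbb E\,T_\epsilon\le3\kappa\Psi$.
\end{theorem}

The row problems need not be solved exactly. If each update stays feasible and achieves a fraction $\theta$ of the optimal gain, the same proof gives $3\kappa\Psi/\theta$.

Lemma \ref{gain} evaluates all rows at one matrix, whereas a cyclic sweep meets each row at a different matrix. The next lemma measures how far one update moves the inverse.

\begin{lemma}\label{row}
Suppose that updating row $i$ takes $Y$ to $Y'$ and $y$ to $y'$, with gain $g$.
\begin{itemize}
\item[(a)] $X'_{ij}(\xi-Y'_{ij})\le0$ for every $j$ and every $\xi\in I_{ij}$.
\item[(b)] $X'-X=zq^T+qz^T$, where $\|q\|_Y^2\le g$, $z=Xe_i/\sqrt{X_{ii}}+q/2$ and $\|z\|_Y\le1$.
\item[(c)] $\|y'-y\|^2\le g\,\|Y\|/X'_{ii}$.
\end{itemize}
\end{lemma}

It gives one estimate that holds everywhere and a sharper one near the solution.

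\begin{lemma}\label{sweep}
Suppose that a cyclic sweep takes the gap from $\Delta$ to $\Delta^+=\Delta-G$.
\begin{itemize}
\item[(a)] $\displaystyle G\ge\frac1{16p\chi}\Big(\frac{\Delta}{\Delta+2}\Big)^2$.
\item[(b)] If $\Delta\le1/p$, then $\Delta^+\le C\kappa\ell^2G$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{cyclic}
From any feasible positive definite starting point, Algorithm \ref{alg} in cyclic order satisfies
\[
T_\epsilon\le C\big(p\chi(\Delta_0+p)+\kappa\ell^2\log(1/\epsilon)\big).
\]
\end{theorem}

For the ordinary graphical lasso, all constants can be bounded from the input.

\begin{corollary}\label{input}
Let $S$ be any correlation matrix, possibly singular. Let $\lambda_{ij}=\lambda\in(0,1]$ for all $i,j$, and start at $S+\lambda I$. With $\Gamma=p\log(2/\lambda)+\log(1/\epsilon)$, we have $\mathbb E\,T_\epsilon\le Cp\,\Gamma/\lambda$ in random order and $T_\epsilon\le Cp^3\,\Gamma/\lambda$ in cyclic order.
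\end{corollary}

\subsection{Connections to proximal gradient methods}
The Hessian of $-\log\det$ at $Y_*$ is $X_*\otimes X_*$, with condition number $\chi^2$. Accordingly, the contraction factors proved in \cite{GISTA,DR} are at best $1-O(\chi^{-2})$ per iteration. In Theorem \ref{random} the coefficient of $\log(1/\epsilon)$ is $O(\chi)$. The reason is that a row problem inverts one of the two Kronecker factors exactly. This is a comparison of iteration counts. A sweep solves $p$ lasso problems, and its cost relative to a gradient step depends on their sparsity.

\subsection{Connections to Gauss--Seidel and Gibbs sampling}
The constants $\kappa$ and $\kappa\ell^2$ are those of the standard bounds for random and cyclic Gauss--Seidel on a $p\times p$ system with matrix $R$ \cite{LL,Oswald}. The constant $\kappa$ also governs the random-scan Gibbs sampler for the fitted distribution \cite{RS}.

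In one case the correspondence is exact. Take covariance selection on two disjoint cliques, each with covariance $R^{-1}$, and let $H$ be the free off-diagonal block of $Y$. Updating row $i$ of the first clique regresses variable $i$ on its own clique, so it sets $H_{i\cdot}=-\sum_{j\ne i}R_{ij}H_{j\cdot}$. This is a Gauss--Seidel step for $RH=0$. Slow instances of cyclic Gauss--Seidel \cite{Oswald,SY} therefore give slow instances of glasso.

\section{Generalization to primal methods}

Let $h_{ij}(x)=\sup_{\xi\in I_{ij}}\xi x$, let $h(X)=\sum_{i,j}h_{ij}(X_{ij})$, and define
\[
P(X)=-\log\det X+h(X).
\]
For the graphical lasso, $P$ is the objective in (\ref{primal}). In general, (\ref{opt}) gives $h(X_*)=p$, and $h(X)\ge\la X,Y_*\ra$ for all $X$. Hence $P$ has compact level sets and is minimized at $X_*$. In this section the gap is $P(X)-P(X_*)$, and the starting point is any $X\succ0$ with finite gap $\Delta_0$.

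\subsection{Methodology}
A primal block method has $N$ blocks, each a symmetric set of entries. Together they must cover every entry with $I_{ij}\ne\mathbb R$, since only the remaining entries are forced to be zero. An update minimizes $P$ exactly over one block, and a sweep now means $N$ updates.

If each block is a row and column, including the diagonal entry, we obtain p-glasso and dp-glasso \cite{MH}. These differ only in how the subproblem is solved. In covariance selection, let the blocks be $K\times K$ for complete vertex sets $K$ covering all vertices and edges. The update adds $S_{KK}^{-1}-Y_{KK}^{-1}$ to $X_{KK}$, which is iterative proportional scaling \cite{SK}.

\subsection{Convergence Analysis}
Let $\kappa'\le\chi$ be the reciprocal of the smallest eigenvalue of the correlation matrix of $Y_*$.

\begin{theorem}\label{primalthm}
The following bounds hold from any starting point with finite gap.
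\begin{itemize}
\item[(a)] In random order, p-glasso and dp-glasso satisfy $\mathbb E\,T_\epsilon\le8\kappa'\Psi$.
\item[(b)] In random order, iterative proportional scaling with sets of size at most $\omega$ satisfies $\mathbb E\,T_\epsilon\le C(\omega\kappa')^2\Psi$.
\item[(c)] In cyclic order, every primal block method satisfies $T_\epsilon\le CN(p\kappa')^2\Psi$.
\end{itemize}
\end{theorem}

The proof is in Appendix B. For iterative proportional scaling from the usual start $\diag(S)^{-1}$, the gap is minus the log determinant of the fitted correlation matrix, so $\Delta_0\le p\log\kappa'$.

\section{Worst-case examples}

The results of this section are proved in Appendix C. The first shows that both terms of Theorem \ref{random} are needed. In particular, $\Delta_0$ cannot be replaced by $\log\Delta_0$.

\begin{theorem}\label{lowerA}
For all $\kappa\ge2$ and $\Delta_0\ge2$ there is a covariance selection problem on the four-cycle with constant $\kappa$, and a starting point with gap $\Delta_0$, such that under every order of row updates
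\[
T_\epsilon\ge\frac{\kappa}{128}\big(\Delta_0+2\log(1/\epsilon)\big)\qquad\text{for all }\epsilon\le1/4.
\]
\end{theorem}

The factor $\kappa$, and the factor $1/\lambda$ in Corollary \ref{input}, also occur with a uniform penalty and the default start.

\begin{theorem}\label{lowerB}
For every uniform penalty $0<\lambda\le1/4$ there is a $4\times4$ matrix $S\succeq0$, with constant diagonal $1-\lambda$ and with $\kappa=1/(2\lambda)$, such that $k$ sweeps from $S+\lambda I$, in any order, leave a gap of at least $\frac14\lambda^2e^{-32\lambda k}$.
\end{theorem}

One might hope that the cyclic algorithm needs only polylogarithmically many sweeps when the start and the solution are both well conditioned. This is false.

\begin{theorem}\label{lowerC}
For every sufficiently large $p$ there is a covariance selection problem in which all eigenvalues of $S$ and $Y_*$ lie in $[c,C]$, and on which cyclic glasso started at $S$ behaves as follows.
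\begin{itemize}
\item[(a)] After the first sweep, $\lambda_{\min}(Y)\le e^{-c\sqrt p}$.
\item[(b)] The gap remains at least $c\sqrt p$ for $c\sqrt p/\log p$ sweeps.
\end{itemize}
\end{theorem}

The graph is a complete graph with a matching removed. In the first sweep, each free entry improves the objective while slightly changing two conditional variances, and these changes accumulate until both variances are nearly zero. From then on, any one entry can raise one variance only by lowering the other. Consecutive entries trade them at almost the same rate, so a whole sweep achieves very little.

\section{Conclusion}
The glasso algorithm, its primal variants and Gaussian iterative proportional scaling all have polynomial global iteration bounds in terms of the conditioning of the solution. For glasso in random order, the worst case is $\Theta(\kappa(\Delta_0+\log(1/\epsilon)))$ sweeps. For the cyclic order we have not found the exact power of $p$. With a well-conditioned start and solution, the worst-case number of sweeps to reach gap one lies between $\sqrt p/\log p$ and $p^2$, up to constants. We also do not know whether Theorem \ref{lowerC} has an analogue for the random order or for a uniform penalty.

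\appendix

\section{Proofs for Section 3}

Let $\varphi(x)=x-1-\log x$. We use the elementary fact that
\begin{equation}\label{phi}
\varphi(x)\le1\quad\Longrightarrow\quad x\in[1/8,8]\ \text{ and }\ (x-1)^2+(1/x-1)^2+\log^2x\le C\varphi(x).
\end{equation}

\subsection{Proof of Lemma \ref{spec}}
We have $\Delta=\sum_k\log\mu_k$ and $A=\sum_k(\mu_k-1)$, so $\Delta\le A$. Condition (\ref{opt}) says that $\sum_k(1/\mu_k-1)\le0$. Adding this inequality to the two formulas gives
\[
\sum_k(\mu_k+1/\mu_k-2)\le A,\qquad \sum_k\varphi(1/\mu_k)\le\Delta.
\]
All summands are nonnegative. The first inequality proves (a), and the second proves (c) by (\ref{phi}).

For (b), put $M=Y_*^{1/2}XY_*^{1/2}$. Then $W=Y_*^{1/2}(I-M^{-1})Y_*^{1/2}$, so
\[
WXW=Y_*^{1/2}(M+M^{-1}-2I)Y_*^{1/2}.
\]
The middle factor is positive semidefinite with trace at most $A$, and $\|Y_*^{1/2}DY_*^{1/2}\|=\kappa$. \qed

\subsection{Proof of Lemma \ref{gain}}
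Let $w=We_i$, and note that its $i$th entry is zero. For $t\in[0,1]$ the matrix $Y+t(e_iw^T+we_i^T)$ satisfies the interval constraints and differs from $Y$ only in row and column $i$. Its determinant is $\det Y$ times
\[
(1+ta_i)^2-t^2b_i,\qquad\text{where } a_i=(XW)_{ii},\quad b_i=X_{ii}(WXW)_{ii}.
\]
If this factor is positive, the matrix is positive definite, because $Y_{-i}\succ0$. Thus $e^{g_i}$ is at least this factor in every case, and
\[
e^{g_i}-1\ge2ta_i-t^2b_i.
\]
Now $\sum_ia_i=A$, and Lemma \ref{spec} gives $\sum_ib_i\le(A+2)\tr(DWXW)\le\kappa(A+2)A$. With $t=1/(\kappa(A+2))$ we obtain
\[
\exp\Big(\sum_ig_i\Big)-1\ \ge\ \sum_i(e^{g_i}-1)\ \ge\ tA.
\]
Since $tA\le1$, we have $\log(1+tA)\ge\frac23tA$. The lemma follows from $A\ge\Delta$. \qed

\subsection{Proof of Theorem \ref{random}}
\begin{lemma}\label{count}
Let $\Delta_n\ge0$ be a nonincreasing random sequence with $\Delta_0$ fixed. Suppose that, given the past, the expectation of $\Delta_n-\Delta_{n+1}$ is at least $\Delta_n/(L(\Delta_n+2))$. Then the first $n$ with $\Delta_n\le\epsilon$ has expectation at most $2L\Psi$.
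\end{lemma}
\begin{proof}
The function $\psi(x)=x+2\log(1+x/\epsilon)$ is nonnegative, increasing and concave, and $\psi'(x)\ge(x+2)/(2x)$ for $x\ge\epsilon$. On the event $\Delta_n>\epsilon$, the conditional expectation of $\psi(\Delta_n)-\psi(\Delta_{n+1})$ is therefore at least $1/(2L)$. Summing over $n$ gives $\sum_n\mathbb P(\Delta_n>\epsilon)\le2L\psi(\Delta_0)=2L\Psi$.
\end{proof}
By Lemma \ref{gain}, the gaps after successive updates satisfy the hypothesis with $L=3p\kappa/2$. Dividing by $p$ proves the theorem. \qed

\subsection{Proof of Lemma \ref{row}}
Part (a) is the first-order optimality condition for the entry $Y'_{ij}$.

For the rest, list index $i$ last and write $H=Y_{-i}^{-1}$. Let $\sigma^2=Y_{ii}-y^THy$ and $\tau^2=Y_{ii}-y'^THy'$, so that $\tau^2=e^g\sigma^2=1/X'_{ii}$. Block inversion gives
\[
X=(H\oplus0)+uu^T,\quad X'=(H\oplus0)+vv^T,\qquad u=\frac{(-Hy,1)}{\sigma},\quad v=\frac{(-Hy',1)}{\tau}.
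\]
In particular $u=Xe_i/\sqrt{X_{ii}}$, $Yu=\sigma e_i$ and $\|u\|_Y=1$. The vector $y'$ has the smallest $H$-norm in a convex set containing $y$. Hence
\[
\|y-y'\|_H^2\le\|y\|_H^2-\|y'\|_H^2=\tau^2(1-e^{-g}),
\]
which implies (c).

Next, $v=e^{-g/2}u+r$ with $r=(H(y-y'),0)/\tau$. The vector $r$ is $Y$-orthogonal to $u$, and $\|r\|_Y^2\le1-e^{-g}$. Thus $\|v\|_Y\le1$ and $\|v-u\|_Y^2\le2-2e^{-g/2}\le g$. Taking $z=(u+v)/2$ and $q=v-u$ proves (b). \qed

\subsection{Proof of Lemma \ref{sweep}}
Let $Y_0,\dots,Y_p$ be the iterates of the sweep and $g_1,\dots,g_p$ the gains, which sum to $G$. By Lemma \ref{row}(b), $X_m-X_{m-1}=z_mq_m^T+q_mz_m^T$.

\medskip\noindent\emph{Part (a).}
Put $A=A(Y_0)$ and $x=2\sqrt{pG}\ge2\sum_m\sqrt{g_m}$. Lemma \ref{row}(b) gives $X_m\preceq(1+2\sqrt{g_m})X_{m-1}$. With Lemma \ref{spec}(a), this shows that $Y_*\preceq e^x(A+2)Y_m$ for all $m$. Hence
\[
\|z_m\|_{Y_*}\|q_m\|_{Y_*}\le e^x(A+2)\sqrt{g_m}.
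\]
Summing Lemma \ref{row}(a) over $j$, with $\xi=(Y_*)_{ij}$, gives $(X_iY_*)_{ii}\le1$. Therefore
\begin{align*}
A&\le\sum_i\big((X_0-X_i)Y_*\big)_{ii}=-\sum_m\sum_{i\ge m}\big((z_mq_m^T+q_mz_m^T)Y_*\big)_{ii}\\
&\le\sum_m\big(\|z_m\|\,\|Y_*q_m\|+\|q_m\|\,\|Y_*z_m\|\big)
\le2\sqrt\chi\sum_m\|z_m\|_{Y_*}\|q_m\|_{Y_*}\le\sqrt\chi\,(A+2)\,xe^x.
\end{align*}
If $xe^x\ge s$ with $0\le s\le1$, then $x\ge s/2$. So $4\sqrt{pG}\ge A/(\sqrt\chi(A+2))$, and (a) follows from $A\ge\Delta$.

\medskip\noindent\emph{Part (b).}
Rescaling the variables commutes with the updates and preserves $\Delta$, $\kappa$ and $\ell$. We may therefore assume $X_*=R$. Then $\|Y_*\|=\kappa$, and the norms of $X_*$, $X_*^\uparrow$ and $X_*^\downarrow$ are at most $2\ell$. Lemma \ref{spec}(c) applies to every iterate of the sweep.

Let $Z$ and $Q$ be the matrices with columns $z_m$ and $q_m$. Lemma \ref{row}(b) gives
\begin{equation}\label{Qb}
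\|Y_*^{1/2}Q\|_F^2\le8G,\qquad \|Q\|_F^2\le16\ell G.
\end{equation}
By Lemma \ref{spec}(c), both $\|(X_{m-1}-X_*)e_m\|_{Y_*}$ and $|(X_{m-1})_{mm}-1|$ are at most $C\sqrt\Delta$, and $(X_{m-1})_{mm}\ge1/8$. Also $\|X_*e_m\|_{Y_*}=1$ and $g_m\le\Delta$. The formula for $z_m$ now gives $\|z_m-X_*e_m\|_{Y_*}\le C\sqrt\Delta$. Since $p\Delta\le1$, we get $\|Y_*^{1/2}(Z-X_*)\|_F\le C$ and $\|Z-X_*\|_F\le C\sqrt\ell$. Consequently
\begin{equation}\label{Zb}
\|Y_*^{1/2}Z\|\le C\sqrt\ell,\qquad \|Z^\uparrow\|+\|Z^\downarrow\|\le C\ell.
\end{equation}

Now put $W=Y_*-Y_p$ and $A=A(Y_p)$. Parts (b) and (c) of Lemma \ref{spec} give $\|X_*^{1/2}W\|_F^2\le8\kappa A$. Split $A=\tr(X_pW)$ as $A_1+A_2$, where
\[
A_1=\sum_i\big((X_p-X_i)W\big)_{ii},\qquad A_2=\sum_i(X_iW)_{ii}.
\]
Expanding $X_p-X_i$ as a sum over $m>i$, and using (\ref{Qb}) and (\ref{Zb}), we obtain
\begin{align*}
A_1&=\la WZ^\uparrow,Q\ra+\la WZ,Q^\uparrow\ra\\
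&\le\|X_*^{1/2}W\|_F\big(\|Z^\uparrow\|\,\|Y_*^{1/2}Q\|_F+\|Y_*^{1/2}Z\|\,\|Q\|_F\big)\le C\ell\sqrt{\kappa AG}.
\end{align*}

To bound $A_2$, fix $k<j$. The entry $(j,k)$ is set to some value $\xi'$ by update $k$, and then to its final value $\xi''$ by update $j$. Let $\xi_*=(Y_*)_{jk}$. The pair contributes $(X_k+X_j)_{jk}(\xi_*-\xi'')$ to $A_2$. By Lemma \ref{row}(a), the three numbers
\[
(X_j)_{jk}(\xi_*-\xi''),\qquad (X_k)_{jk}(\xi_*-\xi'),\qquad (X_j)_{jk}(\xi'-\xi'')
\]
are nonpositive. Subtracting them shows that the contribution is at most $(X_j-X_k)_{jk}(\xi''-\xi')$. Moreover,
\[
(X_j-X_k)_{jk}=\sum_{k<m\le j}(Z_{jm}Q_{km}+Q_{jm}Z_{km})=\big(Z^\downarrow(Q^\uparrow)^T+Q^\downarrow(Z^\uparrow)^T\big)_{jk},
\]
and the matrix on the right has Frobenius norm at most $C\ell\sqrt{\ell G}$. By Lemma \ref{row}(c), the sum of $(\xi''-\xi')^2$ over all pairs is at most $64\kappa G$. The Cauchy--Schwarz inequality gives $A_2\le C\ell^{3/2}\sqrt\kappa\,G$.

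Altogether $A\le C\sqrt{\kappa\ell^2GA}+C\kappa\ell^2G$. Hence $\Delta^+\le A\le C\kappa\ell^2G$. \qed

\subsection{Proofs of Theorem \ref{cyclic} and Corollary \ref{input}}
By Lemma \ref{sweep}(a), a sweep decreases $\Delta$ by at least $1/(144p\chi)$ when $\Delta\ge1$. It increases $1/\Delta$ by at least the same amount when $\Delta\le1$. So $\Delta\le1/p$ after $Cp\chi(\Delta_0+p)$ sweeps. By Lemma \ref{sweep}(b), each later sweep multiplies the gap by at most $1-1/(1+C\kappa\ell^2)$. This proves the theorem.

For the corollary, Hadamard's inequality gives $\Delta_0\le p\log(1+1/\lambda)$. Condition (\ref{opt}) gives $\lambda\tr X_*\le\la X_*,S+\lambda I\ra\le p$. Hence $\kappa\le\tr(DY_*)\le2p/\lambda$ and $\chi\le\tr X_*\cdot\tr Y_*\le2p^2/\lambda$. Substitute these bounds and $\ell\le p$ into the two theorems. \qed

\section{Proof of Theorem \ref{primalthm}}
Rescale the variables so that $Y_*$ has unit diagonal. Then $\|X_*\|=\kappa'\ge1$. For an iterate $X$ with gap $\Delta$, put
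\[
V=X_*-X,\qquad A=h(X)-h(X_*)+\la Y,V\ra.
\]
Convexity gives $A\ge\Delta$. With $M$ and $\mu_k$ as in Lemma \ref{spec} and its proof, the inequality $h(X)\ge\la X,Y_*\ra$ gives $A\ge\sum_k(\mu_k+1/\mu_k-2)$. So $\mu_k$ and $1/\mu_k$ are at most $A+2$. Since $V=X_*^{1/2}(I-M)X_*^{1/2}$, it follows that
\begin{equation}\label{pb}
Y_{ii}\le A+2,\qquad \tr(VYV)\le\kappa'A,\qquad \|V\|_F^2\le(\kappa')^2(A+2)A.
\end{equation}

\noindent\emph{Part (a).}
Let $v=Ve_i$ and $t=1/(4\kappa'(A+2))$, and consider $X+t(e_iv^T+ve_i^T)$. By convexity of each $h_{ij}$, this move increases $h$ by at most
\[
2t\sum_j\big(h_{ij}((X_*)_{ij})-h_{ij}(X_{ij})\big).
\]
Put $a_i=(YV)_{ii}$ and $b_i=Y_{ii}(VYV)_{ii}\ge a_i^2$. The eigenvalues of $Y(e_iv^T+ve_i^T)$ are $a_i\pm\sqrt{b_i}$ and zeros. By (\ref{pb}), $\sum_ib_i\le\kappa'(A+2)A$, so $t|a_i\pm\sqrt{b_i}|\le1/2$. The new matrix is thus positive definite. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, its log determinant exceeds that of $X$ by at least $2ta_i-4t^2b_i$. Summing over $i$, the gains of the $p$ rows total at least
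\[
2tA-4t^2\kappa'(A+2)A=tA.
\]
Apply Lemma \ref{count} with $L=4p\kappa'$.

\medskip\noindent\emph{Part (b).}
Here $V$ is supported on the graph and $A=\la Y-S,V\ra$. The Cauchy--Schwarz inequality and (\ref{pb}) give
\[
\sum_K\|Y_{KK}-S_{KK}\|_F^2\ge\frac{A}{(\kappa')^2(A+2)}.
\]
The gain of the update on $K$ is $g_K=\sum_k\varphi(\theta_k)$, where $\theta_k$ are the eigenvalues of $Y_{KK}^{-1}S_{KK}$. If $g_K\le1$, then (\ref{phi}) and $\|S_{KK}\|\le\omega$ give $\|Y_{KK}-S_{KK}\|_F^2\le C\omega^2g_K$. So either some $g_K$ exceeds one, or
\[
\sum_Kg_K\ge\frac{c}{(\omega\kappa')^2}\cdot\frac{A}{A+2}.
\]
In both cases Lemma \ref{count} applies with $L=CN(\omega\kappa')^2$.

\medskip\noindent\emph{Part (c).}
Suppose that an update takes $X$ to $X'$ with gain $g$. Optimality of $X'$ gives $h(X)\ge h(X')+\la Y',X-X'\ra$. Hence $g\ge\sum_k\varphi(\theta_k)$, where $\theta_k$ are the eigenvalues of $XY'$. If $g\le1$, then $|\log\theta_k|\le C\sqrt g$ by (\ref{phi}).

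Let $X_0,\dots,X_N$ be a sweep with total gain $G$, and suppose first that $NG\le1$. Then
\begin{equation}\label{cmp}
e^{-C\sqrt{NG}}\,Y_N\preceq Y_n\preceq e^{C\sqrt{NG}}\,Y_N\qquad\text{for all } n.
\end{equation}
For each covered entry $(j,k)$, let $n$ be the last update whose block contains it, and put $\widetilde Y_{jk}=(Y_n)_{jk}$. By optimality, $\widetilde Y_{jk}$ is a subgradient of $h_{jk}$ at $(X_n)_{jk}=(X_N)_{jk}$. In particular $\widetilde Y_{jj}=1$. So (\ref{cmp}) gives first $(Y_N)_{jj}\le C$, and then $|(Y_N)_{jk}-\widetilde Y_{jk}|\le C\sqrt{NG}$.

Evaluate $A$ and $V$ at $X_N$. Since $V$ vanishes on uncovered entries, summing over the covered ones gives
\[
A\le\sum_{j,k}\big((Y_N)_{jk}-\widetilde Y_{jk}\big)V_{jk}\le Cp\sqrt{NG}\,\|V\|_F.
\]
By (\ref{pb}), the final gap $\Delta^+$ satisfies
\[
G\ge\frac{c}{N(p\kappa')^2}\cdot\frac{\Delta^+}{\Delta^++2}.
\]
Taking $c\le1$, this also holds when $NG>1$. The function $x/(x+2)$ is $\frac12$-Lipschitz, so the inequality persists, with a smaller $c$, when $\Delta^+$ is replaced by the initial gap $\Delta^++G$. Apply Lemma \ref{count} to the gaps after successive sweeps. \qed

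\section{Proofs for Section 5}

\subsection{Proof of Theorem \ref{lowerA}}
Let $\rho=1-1/\kappa$ and $\delta=1-\rho^2$, and let $a$ and $b$ be the free entries of
\[
Y=\begin{pmatrix}1&\rho&a&0\\ \rho&1&0&b\\ a&0&1&\rho\\ 0&b&\rho&1\end{pmatrix},\qquad \det Y=(\delta+ab)^2-(a+b)^2.
\]
The solution is $a=b=0$, and $\lambda_{\min}(R)=1-\rho=1/\kappa$.

Suppose that $\zeta=b^2/\delta\in(0,1)$. Updating row 1 or row 3 sets $a=-\rho^2b/(1-b^2)$. The resulting matrix is positive definite, with determinant $(\delta-b^2)^2/(1-b^2)$. Its gap is
\[
\Delta=\log\frac{1-\delta\zeta}{(1-\zeta)^2},\qquad\text{so}\qquad \log(1+o)\le\Delta\le2\log(1+o),\quad\text{where } o=\frac{\zeta}{1-\zeta}.
\]
Start at such a matrix, with $\zeta$ chosen so that the gap is $\Delta_0$. An update either changes nothing or produces a matrix of the same form with the roles of $a$ and $b$ exchanged. In the second case $\zeta$ becomes $\zeta(1-\delta)^2/(1-\delta\zeta)^2$, and $o$ becomes
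\[
o\cdot\frac{(1-\delta)^2}{1-\delta^2\zeta}\ \ge\ \rho^4o.
\]
If the gap is at most $\epsilon$ after $n$ updates, then
\[
\sqrt\epsilon\ge e^\epsilon-1\ge\rho^{4n}(e^{\Delta_0/2}-1)\ge\rho^{4n}e^{\Delta_0/4}.
\]
Since $\log(1/\rho)\le2/\kappa$, we get $n\ge\kappa(\Delta_0+2\log(1/\epsilon))/32$. A sweep is four updates. \qed

\subsection{Proof of Theorem \ref{lowerB}}
Split the indices into the pairs $\{1,2\}$ and $\{3,4\}$. Let $S_{ij}=1-\lambda$ if $i$ and $j$ are equal or paired, and $S_{ij}=\lambda/2$ otherwise. Then $S\succeq0$. Put $\rho=1-2\lambda$. A feasible $Y$ has unit diagonal, entries in $[\rho,1]$ within pairs, and entries in $[-\lambda/2,3\lambda/2]$ across pairs. By Fischer's inequality, $Y_*$ has entry $\rho$ within pairs and $0$ across them. So $\kappa=1/(2\lambda)$.

Suppose that all cross entries lie in $[0,\lambda/2]$, and let $i'$ be the partner of $i$. The vector $y'=\rho Y_{-i}e_{i'}$ is feasible for row $i$. It is optimal, because $Y_{-i}^{-1}y'=\rho e_{i'}$ and $y'_{i'}$ is at its lower limit. So the update replaces the cross entries of row $i$ by $\rho$ times those of row $i'$. After $n$ updates, all cross entries lie in $[\rho^n\lambda/2,\lambda/2]$.

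The largest canonical correlation between the two pairs is at least $Y_{13}$. Hence $\det Y\le(1-\rho^2)^2(1-Y_{13}^2)$, and $\Delta\ge Y_{13}^2\ge\rho^{2n}\lambda^2/4$. Finally, $\rho\ge e^{-4\lambda}$ and $n=4k$. \qed

\subsection{Proof of Theorem \ref{lowerC}}
We take $p=2m+6$ with $m$ large. For odd $p$, add an independent variable whose entries are all fixed.

\medskip\noindent\emph{Step 1: a family of instances.}
There are two hub variables, labelled $+$ and $-$. They are followed in the cyclic order by pairs of variables, labelled $k=-1,0,1,\dots,m$. The hubs have variances $\alpha^\pm$. The two variables of pair $k$ have unit variance and covariance $t_k$. Their covariances with hub $\pm$ are $\sqrt{B_k^\pm/2}\,(1,\pm1)$, where $B_k^\pm>0$. All other covariances are zero. The $t_k$ are the only free entries.

Rotating each pair by $45$ degrees splits $Y$ into two arrow matrices. These have corners $\alpha^\pm$, diagonals $1\pm t_k$ and borders $\sqrt{B_k^\pm}$. The conditional variances of the hubs are
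\[
\eta^\pm(t)=\alpha^\pm-\sum_k\frac{B_k^\pm}{1\pm t_k}.
\]
Thus $Y\succ0$ exactly when all $|t_k|<1$ and $\eta^\pm>0$, and then
\begin{equation}\label{F}
\log\det Y=\sum_k\log(1-t_k^2)+\log\eta^++\log\eta^-.
\end{equation}
A sweep maximizes this strictly concave function over $t_{-1},t_0,\dots,t_m$ in turn. The maximizing value $t=t_k$ is characterized by
\begin{equation}\label{stat}
\frac{2t}{1-t^2}=\frac{B_k^+}{(1+t)^2\eta^+}-\frac{B_k^-}{(1-t)^2\eta^-},
\end{equation}
with $\eta^\pm$ evaluated after the update. For fixed positive numbers $\eta^\pm$, equation (\ref{stat}) has a unique root in $(-1,1)$. That root satisfies $2|t|\le\max_\pm B_k^\pm/\eta^\pm$.

\medskip\noindent\emph{Step 2: the data.}
Put $\gamma=m^{-1/2}$. For $1\le k\le m$ let
\[
c_k=\cos(100\gamma k),\qquad B_k=\gamma e^{-\gamma k},\qquad B_k^\pm=B_k(1\pm c_k/2),\qquad t_k^0=c_k/4.
\]
We define the first sweep backwards. Set $\eta_m^\pm=e^{-\gamma m}$. For $k=m,\dots,1$, let $\bar t_k$ be the root of (\ref{stat}) with $\eta^\pm=\eta_k^\pm$, and set
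\begin{equation}\label{back}
\eta_{k-1}^\pm=\eta_k^\pm+B_k^\pm\Big(\frac1{1\pm\bar t_k}-\frac1{1\pm t_k^0}\Big).
\end{equation}
We claim that
\begin{equation}\label{size}
e^{-\gamma j}/100\le\eta_j^\pm\le e^{-\gamma j}\qquad(0\le j\le m).
\end{equation}
Suppose that this holds for all indices above $j$. Then $|\bar t_k|\le75\gamma$ for $k>j$, and the increment in (\ref{back}) equals
\[
B_k\Big(\pm\frac{c_k}4+\frac{c_k^2}{16\pm4c_k}+O(\gamma)\Big).
\]
This is at most $B_k$, and it is at least
\[
B_k\Big(\frac1{40}-O(\gamma)\pm\frac{\cos(100\gamma k)}4+\frac{\cos(200\gamma k)}{40}\Big).
\]
We have $\sum_{k>j}B_k=\frac{\gamma}{e^\gamma-1}(e^{-\gamma j}-e^{-\gamma m})$, which gives the upper bound in (\ref{size}). It also shows that $\eta_m^\pm$ and the terms without cosines add up to at least $e^{-\gamma j}/50$. For $0<\beta\le\pi$, Abel summation gives
\[
\Big|\sum_{k>j}B_k\cos(\beta k)\Big|\le\frac{B_{j+1}}{\sin(\beta/2)}\le\frac{\pi\gamma e^{-\gamma j}}{\beta}.
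\]
So the cosine terms add up to at most $e^{-\gamma j}/100$ in absolute value. This proves (\ref{size}).

For the two remaining pairs, put $t_0^0=\bar t_0=1/2$ and $t_{-1}^0=\bar t_{-1}=-1/2$. Choose $B_0^\pm$ so that the two fractions on the right of (\ref{stat}), evaluated at $t=1/2$ and $\eta^\pm=\eta_0^\pm$, equal $7/3$ and $1$. Choose $B_{-1}^\pm$ so that at $t=-1/2$ they equal $1$ and $7/3$. Then (\ref{stat}) holds in both cases. These four coefficients lie in $[c,C]$, and we put $B_0=B_{-1}=1$. Finally, choose $\alpha^\pm$ so that $\eta^\pm(t^0)=\eta_0^\pm$, and let $S$ be the matrix with $t=t^0$.

By construction, the first sweep leaves $t_{-1}$ and $t_0$ unchanged and moves each later $t_k$ to $\bar t_k$. It ends with $\lambda_{\min}(Y)\le\eta^+(\bar t)=e^{-\sqrt m}$, which proves (a).

\medskip\noindent\emph{Step 3: conditioning.}
The corners $\alpha^\pm$ and the sums $\sum_kB_k^\pm$ are at most $C$. By block factorization, the spectrum of $Y$ therefore lies between two positive absolute constants whenever $\eta^\pm\ge c$ and all $1-t_k^2\ge c$. This applies to $S$.

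To treat $Y_*$, start from $\bar t$, raise $t_0$ by $s$ and lower $t_{-1}$ by $s$. Each $\eta^\pm$ increases by $\frac43\eta_0^\pm s+O(s^2)$. For a small absolute constant $s$, both become at least $c$. Since $\sum_{k\ge1}\bar t_k^{\,2}\le75^2$, the value of (\ref{F}) at this point is at least $-C$. Hence
\begin{equation}\label{optval}
\log\det Y_*\ge-C.
\end{equation}
In (\ref{F}), the terms of the sum are nonpositive and the last two terms are at most $C$. So every term is at least $-C$ at the optimum, and the spectrum of $Y_*$ lies in $[c,C]$.

\medskip\noindent\emph{Step 4: the later sweeps.}
We use two facts that hold at every feasible point. First, $\eta^\pm$ is concave, so
\begin{equation}\label{tan}
\eta^\pm(t)\le e^{-\sqrt m}+C\sum_kB_k|t_k-\bar t_k|.
\end{equation}
Second, when $t_k$ moves, one of $\eta^\pm$ decreases at rate at least $cB_k$ and stays positive. So an update from $t_k$ to $t_k'$ satisfies
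\begin{equation}\label{move}
B_k|t_k'-t_k|\le C(\eta^++\eta^-),
\end{equation}
with $\eta^\pm$ evaluated before the update.

Say that $t$ has \emph{radius} $r$ if $B_k|t_k-\bar t_k|\le r$ for all $k$. We show that if a sweep starts with radius $r\ge e^{-\sqrt m}$, then it ends with radius $m^3r$.

By (\ref{tan}), $\eta^\pm\le Cmr$ at the start. By (\ref{move}) and (\ref{tan}), the first two updates move $t_{-1}$ and $t_0$ by at most $Cmr$, and they leave $\eta^\pm\le Cmr$. An index with $2B_k\le m^3r$ satisfies the required bound automatically. Call the other indices $k\ge1$ \emph{strong}. They form an initial segment of $1,\dots,m$. We prove by induction that
\begin{equation}\label{ind}
\eta^++\eta^-\le m^2r\quad\text{before each strong update.}
\end{equation}
This holds for $k=1$. Assume that it holds up to a strong index $k$. By (\ref{move}), $B_k|t_k-\bar t_k|\le Cm^2r\le m^3r$ both before and after update $k$, which is the required bound for this index. Moreover, $t_k$ stays within $C/m$ of $\bar t_k$, so $|t_k|\le C\gamma$ along the whole move.

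Put $\theta^\pm=\eta^\pm/(1\pm c_k/2)$, $\Lambda=\theta^++\theta^-$ and $\Xi=\theta^+-\theta^-$, and use primes for the values after the update. As functions of $t=t_k$,
\[
\frac{d\Xi}{dt}=\frac{B_k}{(1+t)^2}+\frac{B_k}{(1-t)^2}\ge2B_k,\qquad
\Big|\frac{d\Lambda}{dt}\Big|=\Big|\frac{B_k}{(1+t)^2}-\frac{B_k}{(1-t)^2}\Big|\le C\gamma B_k.
\]
Therefore
\begin{equation}\label{LX}
|\Lambda'-\Lambda|\le C\gamma\,(|\Xi|+|\Xi'|).
\end{equation}
Since $|\Xi|\le\Lambda$ and $|\Xi'|\le\Lambda'$, this gives $\Lambda'\le2\Lambda\le4m^2r\le B_k$ for large $m$. Clearing denominators in (\ref{stat}) gives
\[
-(1+t^2)\,\Xi'-2t\Lambda'=\frac{t(1-t^2)(\Lambda'^2-\Xi'^2)}{2B_k}.
\]
Hence
\begin{equation}\label{bal}
|\Xi'|\le C\gamma\Lambda',
\end{equation}
with a constant that does not depend on $k$.

If $k\ge2$, then (\ref{bal}) also holds for update $k-1$. Since $|c_k-c_{k-1}|\le100\gamma$, it follows that $|\Xi|\le C\gamma\Lambda$ before update $k$. Now (\ref{LX}) improves to $\Lambda'\le(1+C\gamma^2)\Lambda$. The identity $4\theta^+\theta^-=\Lambda^2-\Xi^2$ then shows that update $k$ multiplies $\eta^+\eta^-$ by at most $1+C\gamma^2$.

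After update $1$ we have $\eta^+\eta^-\le C(mr)^2$, because $\Lambda'\le2\Lambda$. Since $m\gamma^2=1$, the later strong updates multiply this product by at most $(1+C\gamma^2)^m\le e^C$ in total. By (\ref{bal}), $\eta^+$ and $\eta^-$ are within a constant factor of each other after update $k$. Thus $\eta^++\eta^-\le Cmr\le m^2r$ for large $m$. This proves (\ref{ind}), and with it the claim about the radius.

\medskip\noindent\emph{Step 5: conclusion.}
The first sweep ends at $\bar t$, which has radius $e^{-\sqrt m}$. After $n$ further sweeps, (\ref{tan}) gives $\eta^\pm\le Cm^{3n+1}e^{-\sqrt m}$. For $n\le\sqrt m/(8\log m)$ this is at most $e^{-\sqrt m/2}$. Then (\ref{F}) gives $\log\det Y\le-\sqrt m$, and by (\ref{optval}) the gap is at least $\sqrt m-C$. Since the gap never increases, this proves (b). \qed

\begin{thebibliography}{99}
\small

\bibitem{BEA} O. Banerjee, L. El Ghaoui and A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{J. Mach. Learn. Res.} 9, 2008.

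\bibitem{DR} O. Dalal and B. Rajaratnam. G-AMA: Sparse Gaussian graphical model estimation via alternating minimization. arXiv:1405.3034, 2014.

\bibitem{Dempster} A. P. Dempster. Covariance selection. \emph{Biometrics} 28, 1972.

\bibitem{FHT} J. Friedman, T. Hastie and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics} 9, 2008.

\bibitem{GISTA} D. Guillot, B. Rajaratnam, B. T. Rolfs, A. Maleki and I. Wong. Iterative thresholding algorithm for sparse inverse covariance estimation. \emph{NIPS}, 2012. arXiv:1211.2532.

\bibitem{HL} S. H{\o}jsgaard and S. Lauritzen. On some algorithms for estimation in Gaussian graphical models. arXiv:2112.10388.

\bibitem{Hong} M. Hong, X. Wang, M. Razaviyayn and Z.-Q. Luo. Iteration complexity analysis of block coordinate descent methods. \emph{Math. Program.} 163, 2017.

\bibitem{QUIC} C.-J. Hsieh, M. A. Sustik, I. S. Dhillon and P. Ravikumar. Sparse inverse covariance matrix estimation using quadratic approximation. \emph{NIPS}, 2011.

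\bibitem{Lauga} G. Lauga. A block-coordinate descent framework for non-convex composite optimization. Application to sparse precision matrix estimation. arXiv:2601.21467, 2026.

\bibitem{LZ} S. Lauritzen and P. Zwiernik. Locally associated graphical models and mixed convex exponential families. \emph{Ann. Statist.} 50, 2022.

\bibitem{LL} D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \emph{Math. Oper. Res.} 35, 2010.

\bibitem{LT} Z.-Q. Luo and P. Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. \emph{J. Optim. Theory Appl.} 72, 1992.

\bibitem{MH} R. Mazumder and T. Hastie. The graphical lasso: new insights and alternatives. \emph{Electron. J. Stat.} 6, 2012.

\bibitem{Nesterov} Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.} 22, 2012.

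\bibitem{Oswald} P. Oswald. On the convergence rate of SOR: a worst case estimate. \emph{Computing} 52, 1994.

\bibitem{RS} G. O. Roberts and S. K. Sahu. Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. \emph{J. R. Stat. Soc. B} 59, 1997.

\bibitem{SH} M. Slawski and M. Hein. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. \emph{Linear Algebra Appl.} 473, 2015.

\bibitem{SK} T. P. Speed and H. T. Kiiveri. Gaussian Markov distributions over finite graphs. \emph{Ann. Statist.} 14, 1986.

\bibitem{SY} R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Math. Program.} 185, 2021.

\bibitem{TKC} Q. Tran-Dinh, A. Kyrillidis and V. Cevher. Composite self-concordant minimization. \emph{J. Mach. Learn. Res.} 16, 2015.

\bibitem{Xu} J. Xu. Iterative methods by space decomposition and subspace correction. \emph{SIAM Rev.} 34, 1992.

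\end{thebibliography}

\end{document}
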